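# Wald-type inference from an irregular estimator with an unknown rate and an unknown limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online one-step estimator gives normal confidence intervals for the mean outcome under a non-unique optimal treatment rule, although plug-in estimators of that parameter can have non-normal limits. We show that this phenomenon is general. Let $T_n$ be a symmetric real-valued estimator of $\psi_0$ based on i.i.d. data, and let $\tau_n$ be regularly varying with positive index. Suppose that $\tau_n(T_n-\psi_0)$ converges in distribution, jointly with the empirical process and with convergence of second moments, to a non-constant measurable function of the Brownian bridge. We give a single procedure whose Wald-type interval has asymptotically exact coverage at each such law and length $O_P(1/\tau_n)$. The procedure only evaluates the estimator on subsamples. It is not told the rate, the limit law or any derivative, and it retains the influence curve of $T_n$ when there is one. Its main ingredient is a weighted sum of subsample differences, for which we prove a necessary and sufficient condition for asymptotic conditional unbiasedness. We also exhibit an optimal value problem in which our interval is valid at every law, while no estimator is asymptotically linear at every law.

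## 1. Introduction

The optimal value is the population mean outcome under the best individualized treatment rule. It typically fails to be pathwise differentiable at exceptional laws, under which treatment has no effect in a stratum of positive probability [Robins (2004)]. Regular estimators then do not exist [Hirano and Porter (2012)]. Luedtke and van der Laan (2016) showed that a Wald-type confidence interval (CI) is nonetheless available. They estimate an influence curve from past observations, evaluate it on new ones, and standardize each term by its conditional standard deviation. The estimated influence curve is allowed to remain random in the limit.

Their argument uses the fact that the parameter is a maximum of smooth parameters with known influence curves. The same is true of the extension to one-sided differentiable parameters in Luedtke and van der Laan (2018). Subagging [Shi, Lu and Song (2020)] and softmax smoothing [Whitehouse et al. (2025)] also give normal limits for maximum-type parameters, under margin and rate conditions.

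Many irregular problems have no such structure. The first derivative may vanish, as for the variance of the treatment effect when that effect is constant, or for singular polynomial hypotheses [Drton and Xiao (2016)]. The parameter may fail to be Lipschitz, or the estimator may involve a preliminary test. Even the rate of convergence can depend on the unknown law. Normal pivots are known in particular cases, such as degenerate $U$-statistics [Kim and Ramdas (2024), Li, Cai and Hu (2026)].

General methods instead accommodate the non-normal limit. Subsampling estimates its quantiles [Politis and Romano (1994)], if necessary with an estimated rate [Bertail, Politis and Romano (1999)]. Fang and Santos (2019), Hong and Li (2018), Chen and Fang (2019) and Namkoong (2026) calibrate through first- or second-order directional derivatives. Kuchibhotla, Balakrishnan and Wasserman (2024) work with the median bias. Numerical influence curves [Carone, Luedtke and van der Laan (2019)] and the $V$-fold jackknife [Li, Ertefaie and van der Laan (2026)] avoid analytic derivations, but presuppose differentiability or a linear expansion.

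In this work we show that one algorithm removes the non-normality itself. We require that the estimator have a regularly varying rate, convergent normalized second moments, and a non-constant limit determined by the Brownian bridge. The limit may be any square-integrable function of the bridge, and need not be convex, homogeneous or continuous. The resulting CI shrinks at the rate of the original estimator. It is first-order equivalent to the usual Wald interval when that estimator is asymptotically linear.

The sequential standardization is that of Luedtke and van der Laan (2016). What is new is a substitute for the influence curve that can be computed from any estimator, together with the proof that it cancels the conditional bias in all orders of the Hoeffding decomposition at once. Our two-sided guarantee, like theirs, holds at each fixed law.

### Organization of article

Section 2 states the problem and the conditions. Section 3 shows that asymptotic linearity is too much to ask for, and motivates the construction. Section 4 characterizes when the construction is conditionally unbiased. Section 5 gives the estimator and the main theorem. Section 6 concerns computation, Section 7 verifies the conditions in examples, and Section 8 describes limitations. Proofs are in the Appendix.

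## 2. Problem formulation

We observe i.i.d. $O_1,\ldots,O_n$ from $P_0$ and want a CI for a real parameter $\psi_0=\Psi(P_0)$. We are given an algorithm $T$ that maps a sample $S$ of any size to a real number $T(S)$, ignoring the order of the sample. Write $T_k=T(O_1,\ldots,O_k)$. We assume throughout that each $T_k$ is measurable with finite variance.

Let $Pf=\int f\,dP$, let $P_n$ be the empirical distribution, and let $\mathbb G_n=\sqrt n(P_n-P_0)$. The Brownian bridge $\mathbb G$ is the centered Gaussian process on $L^2(P_0)$ with the same covariance as $\mathbb G_n$. Our conditions involve an unknown sequence $\tau_n>0$.

**(C1)** For some $\gamma>0$ and all $x>0$, $\tau_{\lfloor xn\rfloor}/\tau_n\to x^\gamma$.

**(C2)** There is a random variable $\Lambda$, measurable with respect to $\mathbb G$ and not almost surely constant, such that for every finite collection $f_1,\ldots,f_q\in L^2(P_0)$,
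$$\big(\tau_n(T_n-\psi_0),\mathbb G_nf_1,\ldots,\mathbb G_nf_q\big)\rightsquigarrow(\Lambda,\mathbb Gf_1,\ldots,\mathbb Gf_q).$$

**(C3)** $\tau_n^2E(T_n-\psi_0)^2\to E\Lambda^2<\infty$.

All of $\tau_n$, $\gamma$ and $\Lambda$ may depend on $P_0$.

An important special case is the plug-in estimator $T_n=\Psi(P_n)$. Let $\mathcal F$ be a uniformly bounded, pointwise measurable $P_0$-Donsker class. Regard $\Psi$ as a map on a subset of $\ell^\infty(\mathcal F)$ containing $P_0$ and all empirical distributions. For $p>0$, consider the following condition.

**(H$_p$)** There are a closed linear subspace $\mathbb D_0$ containing $\mathbb G$ almost surely, and a continuous $g:\mathbb D_0\to\mathbb R$ with $g(\mathbb G)$ non-constant, such that
$$t_n^{-p}\{\Psi(P_0+t_nz_n)-\psi_0\}\to g(z)$$
whenever $t_n\downarrow0$, $z_n\to z\in\mathbb D_0$ and $P_0+t_nz_n$ lies in the domain. Moreover, $|\Psi(P)-\psi_0|\le L\|P-P_0\|_{\mathcal F}^p$ on the domain, for some $L<\infty$.

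For $p=1$ the limit is the Hadamard directional derivative. Section 7 shows that (H$_p$) implies (C1) through (C3).

## 3. Inference at exceptional laws

### 3.1. The challenge

A natural plan is to smooth or average $T$ until it becomes asymptotically linear. This cannot work at all laws, even for the optimal value in a randomized trial.

Let $\Pr(W=w)=2^{-w}$ for $w=1,2,\ldots$, and let the treatment $A$ be an independent fair coin. Let $Y$ be binary with $E[Y\mid A,W]=\frac12+A\theta_W$, where $\theta\in\Theta=[-\frac14,\frac14]^{\mathbb N}$. The optimal value is
$$\Psi(\theta)=\tfrac12+\sum_w2^{-w}\max(\theta_w,0).$$

**Theorem 1.** *Suppose that a sequence of estimators $S_n$ is asymptotically linear for $\Psi(\theta)$, with a square-integrable influence curve, at every $\theta$ with finitely many nonzero coordinates. Then there is a $\theta$ with no zero coordinate at which $\sqrt n\{S_n-\Psi(\theta)\}$ is not bounded in probability. In contrast, the maximum over all rules of the inverse probability weighted value satisfies (C1) through (C3), with $\tau_n=\sqrt n$, at every $\theta\in\Theta$.*

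Thus forcing the influence curve to stabilize at the exceptional laws destroys the root-$n$ rate at some non-exceptional law. A general method must let it remain random.

### 3.2. A thought experiment

We seek a function $\tilde D$, computed from past data, whose mean $P_0\tilde D$ over a new observation is $\psi_0$ up to a negligible error. Suppose that $T_n=\phi(\bar O_n)$ and that $\phi-\psi_0$ is positively homogeneous of degree $p$ about $E[O]$. By Euler's identity,
$$\phi(x)+p^{-1}\nabla\phi(x)\cdot(O-x)$$
has mean exactly $\psi_0$ at every $x$ where the gradient exists. For a maximum of means, $p=1$ and this is the term used in the online one-step estimator.

An arbitrary algorithm has no gradient, and its limit need not be homogeneous. It is, however, approximately homogeneous in the sample size. Let $U_k$ be the average of $T$ over the size-$k$ subsets of the past data, and fix a reference size $K$. Under our conditions, the order-$r$ term in the Hoeffding decomposition of $U_k-\psi_0$ is about $(k/K)^{r/2-\gamma}$ times that of $U_K-\psi_0$. Appending a new observation to each subset changes this term, on average, by the fraction $-(\gamma+r/2)/k$.

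Now add these changes to $U_K$ with weights $(k/K)^{2\gamma}$. The order-$r$ term is multiplied by approximately
$$1-(\gamma+r/2)\int_0^1u^{\gamma+r/2-1}\,du=0.$$
The weights do not depend on $r$, so all orders cancel together.

## 4. Necessary and sufficient conditions for conditional unbiasedness

Take a training sample of size $m\ge4$, and let $K=\lfloor m/2\rfloor$. Let $U_k$ and $U_k^+(o)$ be the averages of $T(S)$ and $T(S\cup\{o\})$ over its subsamples $S$ of size $k$. For an exponent $c>0$, define the *pseudo-value*
$$\tilde D_m(o)=U_K+\sum_{k=2}^K\Big(\frac kK\Big)^{2c}\big\{U_{k-1}^+(o)-U_{k-1}\big\}.\tag{1}$$
The averages $U_k$ are the subagged estimators of Bühlmann and Yu (2002). Averages of the contribution of one observation over subsample sizes also appear in data valuation [Ghorbani and Zou (2019)].

Let $H_0=\mathbb R$. For $r\ge1$, let $H_r$ be the space of symmetric functions in $L^2(P_0^r)$ that integrate to zero in each argument. For $a\in H_r$ and $r\le k$, set
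$$J_{k,r}(a)=\binom kr^{-1/2}\sum_{B\subset\{1,\ldots,k\},\,|B|=r}a(O_B).$$
These maps are isometries with mutually orthogonal ranges. The Hoeffding decomposition defines unique kernels $a_{k,r}\in H_r$ by
$$\tau_k(T_k-\psi_0)=\sum_{r=0}^kJ_{k,r}(a_{k,r}),\tag{2}$$
and we put $a_{k,r}=0$ for $r>k$.

**Theorem 2.** *Assume (C1) and $\sup_k\tau_k^2E(T_k-\psi_0)^2<\infty$, and take $c=\gamma$. Then*
$$E(P_0\tilde D_m-\psi_0)^2=o(\tau_m^{-2})\tag{3}$$
*if and only if, for every $r\ge0$,*
$$\max_{K/2\le k\le K}\|a_{k,r}-a_{K,r}\|\to0\qquad\text{as }K\to\infty.\tag{4}$$
*Under (4), conclusion (3) also holds for any deterministic exponents $c=c_m\to\gamma$.*

No rate is required of $c_m-\gamma$. This is what allows us to estimate the exponent and to ignore slowly varying factors in $\tau_n$.

## 5. Estimation of and inference for the parameter

### 5.1. Estimator

For $n\ge256$, let $I=\lfloor\frac12\log_2n\rfloor$ and $m_i=\lfloor n2^{-i}\rfloor$. Split the data into an initial chunk followed by chunks $C_{I+1},C_I,\ldots,C_1$, where $C_i$ has $m_i$ observations. The last chunk $C_1$ is thus the largest. The initial chunk has size $\ell_n\ge n2^{-I-1}$.

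*The exponent.* Let $b=\lfloor\sqrt{\ell_n/2}\rfloor$, and form $b$ disjoint blocks of size $2b$ in the initial chunk. Let $V_2$ be the sample variance of $T$ over these blocks, and $V_1$ its sample variance over their first halves. Set
$$\hat\gamma=\tfrac12\log_2(V_1/V_2)$$
if $V_1>V_2>0$, and $\hat\gamma=1/2$ otherwise. Comparing subsample sizes to learn a rate is an idea of Bertail, Politis and Romano (1999).

*The chunk estimates.* For $i\le I$, construct (1) from $C_{i+1}$ with $c=\hat\gamma$. Let $\hat\mu_i$ and $s_i^2$ be the empirical mean and variance of this function on $C_i$.

*The weights.* Put $\bar s_I=s_I$, and $\bar s_i=\max(s_i,\bar s_{i+1}/2)$ for $2\le i<I$. For $i\ge2$ let $w_i=1/\bar s_i$, or $w_i=0$ if $\bar s_i=0$. Choose $w_1>0$ so that
$$\sum_{i=1}^Im_iw_i^2s_i^2=n.\tag{5}$$
The last chunk therefore spends the variance that earlier chunks left unused, as in Fisher (1998) and Hadad et al. (2021). Finally, define
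$$\Gamma_n=\frac1n\sum_{i=1}^Im_iw_i,\qquad \hat\Psi_n=\frac{\sum_{i=1}^Im_iw_i\hat\mu_i}{\sum_{i=1}^Im_iw_i}.$$
If $s_1=0$, set $\hat\Psi_n=\hat\mu_1$ and $\Gamma_n=\infty$. This event has vanishing probability under our conditions.

### 5.2. Two-sided confidence interval

The following is our main result.

**Theorem 3.** *Under (C1) through (C3),*
$$\Gamma_n\sqrt n\,(\hat\Psi_n-\psi_0)\rightsquigarrow N(0,1)\qquad\text{and}\qquad(\Gamma_n\sqrt n)^{-1}=O_{P_0}(1/\tau_n).$$
*Hence $\hat\Psi_n\pm z_{1-\alpha/2}/(\Gamma_n\sqrt n)$ has limiting coverage $1-\alpha$ at $P_0$ and length $O_{P_0}(1/\tau_n)$. The same holds if $\gamma$ is known and used in place of $\hat\gamma$.*

We do not assume a lower bound on the conditional variance of the pseudo-value. The bound needed in the proof follows from $\Lambda$ being non-constant. The law of $\Lambda$ may have atoms and a nonzero mean.

### 5.3. Conditions for asymptotic efficiency

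**Corollary 4.** *Assume (C1) through (C3) with $\tau_n=\sqrt n$.*

*(i) If $\Lambda=\beta+\mathbb Gf$ for a constant $\beta$ and a mean-zero $f$, then $\Gamma_n^{-2}\to P_0f^2$ in probability and*
$$\hat\Psi_n-\psi_0=P_nf+o_{P_0}(n^{-1/2}).$$

*(ii) For arbitrary $\Lambda$, the procedure with exponent fixed at $1/2$ satisfies $\limsup_nE\,\Gamma_n^{-2}\le4\operatorname{Var}\Lambda$.*

By (i), $\hat\Psi_n$ is efficient wherever $T_n$ is efficient and satisfies our conditions. By (ii), in root-$n$ problems the reported standard error is, in root mean square, asymptotically at most twice the standard deviation of $T_n$.

### 5.4. Lower bound

At a point of directional but not full differentiability, the normal limit cannot be locally uniform [Hirano and Porter (2012)]. When the derivative is convex, the error is in the safe direction for a lower bound. Let $LB_n(\alpha)=\hat\Psi_n-z_{1-\alpha}/(\Gamma_n\sqrt n)$.

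**Theorem 5.** *Let $T_n=\Psi(P_n)$, and assume (H$_1$) with $g$ subadditive. Let $h$ be bounded with $P_0h=0$, and suppose that $dP_\varepsilon=(1+\varepsilon h)\,dP_0$ lies in the domain of $\Psi$ for small $\varepsilon>0$. If the data are drawn from $P_{1/\sqrt n}$, then*
$$\liminf_n\Pr\{\Psi(P_{1/\sqrt n})\ge LB_n(\alpha)\}\ge1-\alpha.$$

## 6. A computationally feasible estimation scheme

The averages in (1) need not be enumerated. Draw $k$ uniformly from $\{2,\ldots,K\}$, and draw uniform subsamples $S$ and $S'$ of sizes $k-1$ and $K$. Given the data,
$$T(S')+(K-1)(k/K)^{2c}\{T(S\cup\{o\})-T(S)\}\tag{6}$$
has mean $\tilde D_m(o)$.

**Lemma 6.** *Theorem 3, Corollary 4 and Theorem 5 remain true if each evaluation of $\tilde D_m$ is replaced by the average of $M_m$ fresh draws of (6), where $M_m/m\to\infty$.*

Taking $M_m=\lceil m\log m\rceil$ requires $O(n^2\log n)$ calls to $T$ in total.

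## 7. Discussion of the conditions of Theorem 3

### 7.1. Convergence of the kernels

Let $J_r$ be the multiple Wiener integral with respect to $\mathbb G$, normalized to be an isometry on $H_r$. A square-integrable function $\Lambda$ of $\mathbb G$ has a unique orthogonal expansion $\Lambda=\sum_rJ_r(a_r)$. The next lemma links our conditions to (4).

**Lemma 7.** *Under (C2) and (C3), $\sum_r\|a_{k,r}-a_r\|^2\to0$.*

### 7.2. Plug-in estimators

**Theorem 8.** *Under (H$_p$), the estimator $\Psi(P_n)$ satisfies (C1) through (C3) with $\tau_n=n^{p/2}$ and $\Lambda=g(\mathbb G)$.*

*Optimal values.* Let $f_d=I(A=d(W))Y/g_0(A\mid W)$, with $Y$ bounded and the treatment mechanism $g_0$ known and bounded away from zero. Suppose that the $f_d$ form a class $\mathcal F$ as in Section 2. The map $P\mapsto\sup_dPf_d$ is convex and Lipschitz on $\ell^\infty(\mathcal F)$, so it has a continuous sublinear Hadamard directional derivative $g$. For an optimal rule $d$ we have $g(\mathbb G)\ge\mathbb Gf_d$. Thus (H$_1$) holds as soon as some optimal rule has $\operatorname{Var}f_d>0$. For this parameter an explicit influence curve is also available, and can be combined with the regret bounds of Luedtke and Chambaz (2020).

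*Vanishing derivatives.* Let $\Psi(P)=\phi(Pf)$, where $f$ is a bounded vector with nonsingular covariance. Suppose that $\phi$ is bounded and measurable on its domain, and real-analytic and non-constant near $P_0f$. Then (H$_p$) holds, with $g$ the first nonzero homogeneous term of the Taylor series of $\phi-\psi_0$ and $p$ its degree. The same CI is therefore exact at regular points and at singular points of every order. For a product of two means, its length is $O_{P_0}(n^{-1})$ when both means vanish, and it is efficient otherwise.

*Slower rates.* The parameter $\max(Pf,0)^{1/2}$, with $f$ bounded and of positive variance, satisfies (H$_{1/2}$) when $P_0f=0$. The rate is then $n^{1/4}$.

### 7.3. Estimators that are not plug-ins

Condition (C2) does not require that $T_n$ be a fixed function of $P_n$. Suppose that $O$ is real with finite positive variance, and let $T_n=\bar O_nI(\sqrt n|\bar O_n|>1.96)$. When the mean is zero, $\Lambda=ZI(|Z|>1.96)$, where $Z$ is the limit of $\sqrt n\bar O_n$. This function is neither continuous nor homogeneous. Conditions (C1) through (C3) hold at every value of the mean, the last because $\sqrt n|T_n-\bar O_n|\le1.96$.

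## 8. Discussion and future work

Under (C1) through (C3), a non-normal limit can always be removed without losing the rate. The procedure needs no description of the irregularity, and it costs nothing to first order when the estimator is asymptotically linear.

There are three limitations. First, two-sided coverage is pointwise, and can be inaccurate near a law at which the rate or the limit changes. We have not studied finite-sample performance. Second, (C2) excludes limits driven by shrinking neighborhoods of the sample space, such as cube-root limits. For a similar reason, our theorem does not contain the result of Luedtke and van der Laan (2016) for rules learned nonparametrically from continuous covariates. Third, the estimate depends on the assignment of observations to chunks.

It would be useful to remove the moment condition (C3), and to extend the construction to vector parameters and dependent data.

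## Appendix: Proofs

We use the following standard facts. Here $\mathrm{He}_r$ is the monic Hermite polynomial of degree $r$.

**(F1)** For a unit vector $e\in H_1$, $J_r(e^{\otimes r})=\mathrm{He}_r(\mathbb Ge)/\sqrt{r!}$, and such tensors span a dense subspace of $H_r$. If $\mathbb G'$ is an independent copy of $\mathbb G$ and $0<\rho<1$, the operator
$$R_\rho F=E\big[F(\rho\mathbb G+\sqrt{1-\rho^2}\,\mathbb G')\mid\mathbb G\big]$$
multiplies $J_r(a)$ by $\rho^r$ [Nualart (2006), Chapter 1].

**(F2)** For finitely many fixed kernels, the variables $J_{m,r}(a)$ converge jointly in distribution to the corresponding $J_r(a)$ [Rubin and Vitale (1980), Dynkin and Mandelbaum (1983)].

**(F3)** The convergence in (C1) is uniform on compact subsets of $(0,\infty)$. For every $\delta>0$ there is a constant $C$ with $\tau_K/\tau_k\le C(K/k)^{\gamma+\delta}$ for all $1\le k\le K$ [Bingham, Goldie and Teugels (1987), Sections 1.5 and 1.9].

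In A.1 and A.3, limits are taken along any deterministic sequence with $m\to\infty$ and $c\to\gamma$. Eventually $3\gamma/4\le c\le2\gamma$, so (F3) gives
$$\pi_k:=(k/K)^{2c}\,\tau_K/\tau_k\le C(k/K)^{\gamma/4},\qquad \max_{k\le K}|\pi_k-(k/K)^\gamma|\to0.\tag{7}$$

### A.1. Proof of Theorem 2

Write $T_k-\psi_0=\sum_Bt_{k,|B|}(O_B)$, so that $a_{k,r}=\tau_k\binom kr^{1/2}t_{k,r}$. Put $v_1=0$ and $v_k=(k/K)^{2c}$ for $k\ge2$.

A fixed set of $r$ training observations lies in a random subsample of size $k$ with probability $\binom kr/\binom mr$. Integrating over $o$ removes every term that involves $o$. Hence the order-$r$ kernel of $P_0\tilde D_m-\psi_0$ is $\binom mr^{-1}$ times
$$\binom Krt_{K,r}+\sum_{k=2}^Kv_k\binom{k-1}r(t_{k,r}-t_{k-1,r}).$$
Summing by parts and using $\binom{k-1}r=(1-r/k)\binom kr$, this expression equals
$$\Big(2-\frac rK\Big)\binom Krt_{K,r}-\sum_{k=1}^{K-1}\Big(v_{k+1}-v_k+\frac{rv_k}k\Big)\binom krt_{k,r}.\tag{8}$$
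By orthogonality,
$$\tau_K^2E(P_0\tilde D_m-\psi_0)^2=\sum_{r=0}^K\frac{\binom Kr}{\binom mr}\Big\|\Big(2-\frac rK\Big)a_{K,r}-\sum_{k<K}\omega_{k,r}a_{k,r}\Big\|^2,\tag{9}$$
where
$$\omega_{k,r}=\Big(v_{k+1}-v_k+\frac{rv_k}k\Big)\frac{\tau_K}{\tau_k}\Big\{\binom kr\Big/\binom Kr\Big\}^{1/2}.$$

*Sufficiency.* By (7),
$$0\le\omega_{k,r}\le C(1+r)K^{-1}(k/K)^{\gamma/4-1}.$$
For fixed $r$, we have $K\omega_{k,r}\to(2\gamma+r)u^{\gamma+r/2-1}$ as $k/K\to u\in(0,1)$. Consequently $\sum_k\omega_{k,r}\to2$, and the indices $k\le\eta K$ carry total weight at most $C(1+r)\eta^{\gamma/4}$.

Iterating (4) gives $\max_{\eta K\le k\le K}\|a_{k,r}-a_{K,r}\|\to0$ for each $\eta>0$. The kernels are uniformly bounded in norm, so each term of (9) tends to zero. Since $\binom Kr/\binom mr\le2^{-r}$, the terms are dominated by $C(1+r)^22^{-r}$. This proves (3).

*Necessity.* Fix $r$. Put $\nu=\gamma+r/2$, $L_k=k^\gamma/\tau_k$ and $x_k=\binom krt_{k,r}$. The sequence $L_k$ is slowly varying, and $k^{\gamma-r/2}\|x_k\|=O(L_k)$. Let $e_1=2^{2\gamma}$ and, for $k\ge2$,
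$$e_k=(k+1)^{2\gamma}-k^{2\gamma}(1-r/k)=2\nu k^{2\gamma-1}\{1+O(1/k)\}.$$
Define $y_K=K^{-\nu}\sum_{k<K}e_kx_k$.

Because $\binom Kr/\binom mr\to2^{-r}$, (3) implies that (8) has norm $o(K^{r/2}/\tau_K)$. Therefore
$$2K^{\gamma-r/2}x_K=y_K+o(L_K),\tag{10}$$
and in particular $\|y_K\|=O(L_K)$. Substituting (10) into $(K+1)^\nu y_{K+1}=K^\nu y_K+e_Kx_K$ gives
$$(1+1/K)^\nu y_{K+1}=(1+\nu/K)y_K+o(L_K/K).$$
Thus $\|y_{K+1}-y_K\|=o(L_K/K)$. Summing, $\|y_k-y_K\|=o(L_K)$ uniformly for $K/2\le k\le K$. By (10), $a_{K,r}=\sqrt{r!}\,y_K/(2L_K)+o(1)$, and (4) follows. ∎

### A.2. Proof of Lemma 7

Let $Z_k=\tau_k(T_k-\psi_0)$, and let $e\in H_1$ be a unit vector. By (F1) and (F2), $J_{k,r}(e^{\otimes r})-\mathrm{He}_r(\mathbb G_ke)/\sqrt{r!}\to0$ in probability. Hence (C2) gives
$$\big(Z_k,J_{k,r}(e^{\otimes r})\big)\rightsquigarrow\big(\Lambda,J_r(e^{\otimes r})\big).$$
The second moments of both coordinates converge to those of the limits, so the product is uniformly integrable. Its expectation yields $\langle a_{k,r},e^{\otimes r}\rangle\to\langle a_r,e^{\otimes r}\rangle$.

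The bounded sequence $(a_{k,r})_r$ therefore converges weakly to $(a_r)_r$ in $\bigoplus_rH_r$. The norms converge by (C3), so the convergence is strong. ∎

### A.3. The fluctuation of the pseudo-value

Let $\lambda(m)=\sqrt K/\tau_K$. For an independent $O\sim P_0$, put
$$X_m=\{\tilde D_m(O)-P_0\tilde D_m\}/\lambda(m).$$
Let $\sigma^2(m)$ be the variance of $\tilde D_m(O)$ given the training sample. Define
$$\kappa_r=\sqrt r\int_0^1u^{\gamma-1/2}(u/2)^{(r-1)/2}\,du=\frac{\sqrt r\,2^{-(r-1)/2}}{\gamma+r/2}.$$
For $h\in H_1$, write $a_r[h]=\int a_r(o,\cdot)h(o)\,dP_0(o)\in H_{r-1}$.

**Lemma 9.** *Assume (C1) through (C3).*

*(a) The variables $X_m^2$ are uniformly integrable, and $EX_m^2\to\sum_{r\ge1}\kappa_r^2\|a_r\|^2$.*

*(b) For $h\in H_1$, $P_0(\tilde D_mh)/\lambda(m)\rightsquigarrow\Delta_h:=\sum_{r\ge1}\kappa_rJ_{r-1}(a_r[h])$.*

*(c) $\lim_{\delta\downarrow0}\limsup_m\Pr\{\sigma(m)\le\delta\lambda(m)\}=0$.*

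*(d) In the setting of Corollary 4(i), $E\{X_m-f(O)\}^2\to0$.*

**Proof.** Collect the terms of (1) that involve $o$, and use $\binom kr=(k/r)\binom{k-1}{r-1}$. This gives
$$X_m=\sum_{r=1}^KJ_{m,r-1}\{b_{m,r}(O,\cdot)\},\qquad b_{m,r}=\sqrt r\sum_{k=2}^K\frac{\pi_k}{\sqrt{kK}}\Bigg\{\frac{\binom{k-1}{r-1}}{\binom m{r-1}}\Bigg\}^{1/2}a_{k,r}.$$
The map from $(b_{m,r})_r$ to $X_m$ is an isometry. By (7), $\|b_{m,r}\|\le C\sqrt r\,2^{-r/2}$. By (7), Lemma 7 and convergence of Riemann sums, $b_{m,r}\to\kappa_ra_r$ for each $r$. With $b_{m,r}=0$ for $r>K$, dominated convergence gives
$$\sum_{r\ge1}\|b_{m,r}-\kappa_ra_r\|^2\to0.\tag{11}$$
This proves the limit in (a). It also proves (d), where $\kappa_1=1$, $a_1=f$ and $a_r=0$ for $r\ge2$. Part (b) follows from (11) and (F2) on truncating the sum over $r$.

By (11) and (F1), $X_m$ is eventually within any prescribed $L^2$ distance of a fixed finite linear combination of variables $e(O)J_{m,r-1}(e^{\otimes(r-1)})$. Each of these converges in distribution to a limit with the same second moment, so its square is uniformly integrable. This completes (a).

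For (c), since $\Lambda$ is non-constant, we can choose a unit $h\in H_1$ with $a_r[h]\ne0$ for some $r\ge1$. By the Cauchy–Schwarz inequality, $\sigma(m)\ge|P_0(\tilde D_mh)|$. In view of (b), it suffices to show that $\Pr(\Delta_h=0)=0$.

We have $\Delta_h=R_\rho F$ with $\rho=2^{-1/2}$ and
$$F=\sum_{r\ge1}\frac{\sqrt r}{\gamma+r/2}J_{r-1}(a_r[h])\in L^2.$$
Represent $F$ as a function of countably many independent standard normal variables. Split them into the first $d$, called $x$, and the rest, called $y$. For almost every $y$, the function $x\mapsto R_\rho F(x,y)$ is the integral of a fixed Gaussian-square-integrable function against the $N(\rho x,(1-\rho^2)\mathrm{Id})$ density. It is therefore real-analytic, and its zero set is either null or all of $\mathbb R^d$.

Thus the event $\{\Delta_h=0\}$ depends, up to a null set, on $y$ alone. It is independent of the first $d$ variables for every $d$, so it has probability zero or one. The probability is not one, because $E\Delta_h^2>0$. ∎

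### A.4. Proof of Theorem 3

By (C2) and (C3), the variables $\tau_k^2(T_k-\psi_0)^2$ are uniformly integrable. The weak law for triangular arrays shows that $\tau_b^2V_1$ and $\tau_{2b}^2V_2$ both tend to $\operatorname{Var}\Lambda>0$. Hence $\hat\gamma\to\gamma$ in probability. Since $\hat\gamma$ is independent of the other chunks, it suffices to prove the theorem for an arbitrary deterministic sequence of exponents tending to $\gamma$.

Write $D_i$ for the pseudo-value evaluated on $C_i$, $\sigma_i$ for its conditional standard deviation, and $\lambda_i=\lambda(m_{i+1})$. Let $\mathcal A_i$ be the $\sigma$-field generated by the chunks preceding $C_i$. By Lemma 7, (3) holds. Both (3) and Lemma 9 hold along every sequence of training sizes tending to infinity. Since $m_{I+1}\to\infty$, they apply uniformly in $i\le I$.

*Step 1: a single chunk.* Put
$$t_i=\sqrt{m_i}(\hat\mu_i-\psi_0)/s_i,\qquad\tilde t_i=\sqrt{m_i}(\hat\mu_i-P_0D_i)/\sigma_i,$$
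with value zero when the denominator vanishes. Given $\mathcal A_i$, the observations in $C_i$ are i.i.d. from $P_0$.

Truncation and Lemma 9(a) give $E|s_i^2-\sigma_i^2|=o(\lambda_i^2)$. With Lemma 9(c), this implies $s_i/\sigma_i\to1$ in probability. By (3), $\sqrt{m_i}(P_0D_i-\psi_0)$ is $o(\lambda_i)$ in $L^2$. Hence
$$t_i-\tilde t_i=o_{P_0}(1),\qquad E\big[\sqrt{m_i}\,|\hat\mu_i-\psi_0|\big]\le C\lambda_i.\tag{12}$$
Parts (a) and (c) of Lemma 9 also give the conditional Lindeberg condition in probability. Thus, for every $M$,
$$\sup_{|u|\le M}\big|E[e^{\mathrm iu\tilde t_i}\mid\mathcal A_i]-e^{-u^2/2}\big|\to0\quad\text{in probability}.\tag{13}$$

*Step 2: the early chunks.* Fix $\eta\in(0,1/2)$, and call $j$ *good* if $s_j\ge\delta\lambda_j$. Choose $\delta>0$ so that, for large $n$, each $j\le I$ is good with probability at least $1-\eta$.

The statistic $s_j$ depends only on $C_j$ and $C_{j+1}$. Hence the $s_j$ with indices of the same parity are independent. If $i+2\lceil\sqrt i\rceil\le I$, the window $[i,i+2\lceil\sqrt i\rceil]$ has no good index with probability at most $2^{-\sqrt i}$. Otherwise the window contains $I$. So, outside an event of probability at most $\eta+\sum_{i>N}2^{-\sqrt i}$, every $i\in(N,I]$ has a good index $j$ in its window.

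The ratios $\lambda_i/\lambda_{i+1}$ are bounded by (F3), and $\bar s_i\ge2^{-(j-i)}s_j$. Outside the same event we therefore have, for a constant $A$,
$$w_i\le\frac{A^{\sqrt i}}{\delta\lambda_i}\qquad(N<i\le I).\tag{14}$$
Since $m_i/n\le2^{-i}$ and $\sum_i2^{-i/2}A^{\sqrt i}<\infty$, (12) and Markov's inequality show that, for every $\epsilon>0$,
$$\lim_{N\to\infty}\limsup_n\Pr\Big\{n^{-1/2}\sum_{i>N}m_iw_i|\hat\mu_i-\psi_0|>\epsilon\Big\}\le\eta.\tag{15}$$
As $\eta$ is arbitrary, the left side is zero.

*Step 3: the last $N$ chunks.* Let $q_i=\sqrt{m_i/n}\,w_is_i$. By (5), $\sum_iq_i^2=1$. Also $q_i^2\le2^{-i}$ for $i\ge2$, so $q_1^2\ge1/2$. Up to the term controlled by (15), the pivot $\Gamma_n\sqrt n(\hat\Psi_n-\psi_0)$ equals $\sum_{i\le N}q_it_i$ with probability tending to one.

Define
$$\tilde q_i=\sqrt{\frac{m_i}n}\,\frac{\sigma_i}{\max(\sigma_i,\bar s_{i+1}/2)}\quad(2\le i\le N),\qquad\tilde q_1=\Big(1-\sum_{i=2}^N\tilde q_i^2\Big)^{1/2},$$
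with $0/0=0$. Each $\tilde q_i$ is $\mathcal A_i$-measurable. By Step 1, $q_i-\tilde q_i=o_{P_0}(1)$ for $2\le i\le N$, and $|q_1-\tilde q_1|\le2^{-N}+o_{P_0}(1)$.

For real $u$, put $Y_{N+1}=1$ and
$$Y_j=\exp\Big\{\sum_{i=j}^N\big(\mathrm iu\tilde q_i\tilde t_i+u^2\tilde q_i^2/2\big)\Big\}.$$
Then $|Y_j|\le e^{u^2/2}$, and $Y_{j+1}$ is $\mathcal A_j$-measurable. Conditioning on $\mathcal A_j$ and using (13) gives $EY_j-EY_{j+1}\to0$. Hence $EY_1\to1$. Because $\sum_{i\le N}\tilde q_i^2=1$, this says that
$$\sum_{i\le N}\tilde q_i\tilde t_i\rightsquigarrow N(0,1).$$
Letting $n\to\infty$ and then $N\to\infty$ proves the normal limit.

*Step 4: the length.* We have
$$(\Gamma_n\sqrt n)^{-1}\le\frac{\sqrt n}{m_1w_1}=\frac{s_1}{q_1\sqrt{m_1}}\le\frac{\sqrt2\,s_1}{\sqrt{m_1}}.\tag{16}$$
The right side is $O_{P_0}(\lambda_1/\sqrt n)=O_{P_0}(1/\tau_n)$. ∎

### A.5. Proof of Corollary 4

Here $\lambda_i=1$. For (i), we again reduce to deterministic exponents. Let $\sigma^2=P_0f^2$. By Lemma 9(d), $\max_{j\le I}E|s_j-\sigma|\to0$. For fixed $i\ge2$,
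$$s_i\le\bar s_i\le\sigma+\sum_{j\ge i}2^{-(j-i)}|s_j-\sigma|,$$
so $w_i\to1/\sigma$ and $q_i^2\to2^{-i}$ in probability. It follows that $q_1^2\to1/2$ and $w_1\to1/\sigma$. Together with (14), this gives $\Gamma_n\to1/\sigma$.

By (3) and Lemma 9(d), $\hat\mu_i-\psi_0$ equals the mean of $f$ over $C_i$ up to $o_{P_0}(m_i^{-1/2})$. The observations outside $C_1,\ldots,C_N$ contribute variance $2^{-N}\sigma^2+o(1)$ to $\mathbb G_nf$. With (15), the pivot is therefore $\mathbb G_nf/\sigma+o_{P_0}(1)$, which proves (i).

For (ii), (16) gives $E\Gamma_n^{-2}\le(4+o(1))E\sigma_1^2$. Now apply Lemma 9(a), noting that $\kappa_r^2=4r\,2^{1-r}/(r+1)^2\le1$ and $\operatorname{Var}\Lambda=\sum_{r\ge1}\|a_r\|^2$. ∎

### A.6. Proof of Theorem 8

Adding finitely many square-integrable functions to $\mathcal F$ preserves the Donsker property. Apply the extended continuous mapping theorem [van der Vaart and Wellner (1996), Theorem 1.11.1] to the maps $z\mapsto n^{p/2}\{\Psi(P_0+n^{-1/2}z)-\psi_0\}$, jointly with the added coordinates. This gives (C2).

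The variables $\|\mathbb G_n\|_{\mathcal F}$ are tight. By the bounded differences inequality, they are also uniformly sub-Gaussian about their means. All their moments are therefore bounded. Since $n^{p/2}|\Psi(P_n)-\psi_0|\le L\|\mathbb G_n\|_{\mathcal F}^p$, (C3) follows. Condition (C1) holds with $\gamma=p/2$. ∎

### A.7. Proof of Theorem 5

Theorem 8 gives (C1) through (C3), with $\gamma=1/2$ and $\lambda_i=1$. Let $\dot h(f)=P_0(fh)$. By the Cameron–Martin theorem, $\mathbb G+\dot h$ and $\mathbb G$ have equivalent laws, so $\dot h\in\mathbb D_0$. Hence
$$\Psi(P_{1/\sqrt n})=\psi_0+n^{-1/2}\{g(\dot h)+o(1)\}.$$

We first show that $\Delta_h\le g(\dot h)$ almost surely. Fix $\rho\in(0,1)$, and put $\zeta=\sqrt{1-\rho^2}$ and $Z=\rho\mathbb G+\zeta\mathbb G'$. Subadditivity and positive homogeneity of the directional derivative give $g(Z+t\dot h)-g(Z)\le tg(\dot h)$ for $t>0$. By the Cameron–Martin formula,
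$$E[g(Z+t\dot h)\mid\mathbb G]=E\big[g(Z)\exp\{t\,\mathbb G'h/\zeta-t^2P_0h^2/(2\zeta^2)\}\mid\mathbb G\big].$$
Differentiating at $t=0$ yields
$$g(\dot h)\ge\zeta^{-1}E[g(Z)\,\mathbb G'h\mid\mathbb G]=\sum_{r\ge1}\sqrt r\,\rho^{r-1}J_{r-1}(a_r[h]).$$
For kernels $e^{\otimes r}$, the equality follows from Gaussian integration by parts and (F1). It extends to general kernels by linearity and $L^2$ continuity. Set $\rho=\sqrt{u/2}$ and integrate over $u\in(0,1)$ to obtain the claim. By Lemma 9(b), for each fixed $i$,
$$P_0(D_ih)\le g(\dot h)+o_{P_0}(1).\tag{17}$$

The likelihood ratio of the local alternative has second moment at most $\exp(P_0h^2)$. So the consistency of $\hat\gamma$, (17), and the negligibility statements in A.4 all transfer to that alternative. By (14), (15) and Step 3, the pivot centered at $\Psi(P_{1/\sqrt n})$ equals
$$\sum_{i\le N}\tilde q_i\big\{\tilde t_i-\sqrt{m_i/n}\;g(\dot h)/\sigma_i\big\}$$
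up to terms that are negligible as $n\to\infty$ and then $N\to\infty$.

Under the alternative, the conditional mean of $\tilde t_i$ is exactly $\sqrt{m_i/n}\,P_0(D_ih)/\sigma_i$. The density ratio for one observation tends uniformly to one, so (13) continues to hold after this mean is subtracted. Step 3 then shows that the centered sum tends to $N(0,1)$. By (17), the remaining drift is at most $o_P(1)$. ∎

### A.8. Proof of Lemma 6

By (C3) and (7), the second moment of (6) about $\psi_0$ is at most
$$C\tau_K^{-2}\Big(1+K\sum_{k\le K}\pi_k^2\Big)\le CK\lambda(m)^2.$$
The Monte Carlo error thus has conditional mean zero and second moment at most $CK\lambda(m)^2/M_m=o(\lambda(m)^2)$.

Regard the random draws as part of the observation being evaluated. Then $P_0\tilde D_m$ and $P_0(\tilde D_mh)$ are unchanged, and $X_m$ changes by $o(1)$ in $L^2$. Hence (3) and Lemma 9 remain true. These are the only properties of the pseudo-value used in A.4, A.5 and A.7. ∎

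### A.9. Proof of Theorem 1

We use a category argument of the kind familiar from the theory of superefficiency. With the product topology, $\Theta$ is compact and metrizable. The map $\theta\mapsto\Psi(\theta)$ is continuous, and $\theta\mapsto P_\theta$ is continuous in total variation. By Fatou's lemma, each set
$$E_M=\big\{\theta:\Pr\nolimits_\theta(\sqrt n|S_n-\Psi(\theta)|>M)\le1/4\text{ for all }n\big\}$$
is closed. Every $\theta$ at which the normalized error is bounded in probability belongs to $E_M$ for some integer $M$.

Suppose that $E_M$ has an interior point. Then it contains a finitely supported $\theta$ such that, for some $w$ with $\theta_w=0$, it also contains $\theta+te_w$ for all $|t|\le1/4$. Here $e_w$ is the $w$th coordinate vector. By asymptotic linearity at $\theta$ and Le Cam's third lemma, the normalized error at $\theta+n^{-1/2}te_w$ converges to
$$N\big(\beta t-2^{-w}\max(t,0),\,v\big),$$
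where $\beta$ and $v$ do not depend on $t$. The mean is unbounded as $t$ ranges over $\mathbb R$, whatever the value of $\beta$. This contradicts the definition of $E_M$.

Thus each $E_M$ is nowhere dense, as is each set $\{\theta:\theta_w=0\}$. Baire's theorem provides a point outside all these sets, which proves the first assertion.

For the second, $f_d=2(1-A)Y+2d(W)(2A-1)Y$. The strata $w>N$ contribute at most $2\sum_{w>N}2^{-w/2}$ to the expected supremum of the empirical process of the second term. The class of all $f_d$ is therefore Donsker. Every $f_d$ has positive variance, so the optimal value example in Section 7.2 and Theorem 8 apply. ∎

## References

Bertail, P., Politis, D. N. and Romano, J. P. (1999). On subsampling estimators with unknown rate of convergence. *J. Amer. Statist. Assoc.* 94.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge Univ. Press.

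Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.

Carone, M., Luedtke, A. R. and van der Laan, M. J. (2019). Toward computerized efficient estimation in infinite-dimensional models. *J. Amer. Statist. Assoc.* 114.

Chen, Q. and Fang, Z. (2019). Inference on functionals under first order degeneracy. *J. Econometrics* 210.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* 22.

Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* 11.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86.

Fisher, L. D. (1998). Self-designing clinical trials. *Stat. Med.* 17.

Ghorbani, A. and Zou, J. (2019). Data Shapley: Equitable valuation of data for machine learning. *Proc. ICML.*

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci. USA* 118.

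Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Hong, H. and Li, J. (2018). The numerical delta method. *J. Econometrics* 206.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. *J. R. Stat. Soc. Ser. B* 86.

Li, W., Cai, L. and Hu, Q. (2026). Martingalized U-statistics-based sequential inference: A blessing of degeneracy. arXiv:2611.00753.

Li, Y., Ertefaie, A. and van der Laan, M. (2026). The V-fold jackknife for semiparametric inference. arXiv:2607.22493.

Luedtke, A. and Chambaz, A. (2020). Performance guarantees for policy learning. *Ann. Inst. Henri Poincaré Probab. Stat.* 56.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44, 713–742.

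Luedtke, A. R. and van der Laan, M. J. (2018). Parametric-rate inference for one-sided differentiable parameters. *J. Amer. Statist. Assoc.* 113.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. *Proc. Second Seattle Symposium in Biostatistics.* Springer.

Rubin, H. and Vitale, R. A. (1980). Asymptotic distribution of symmetric statistics. *Ann. Statist.* 8.

Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging. *J. Mach. Learn. Res.* 21.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

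Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
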